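\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{mathrsfs,enumitem,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\allowdisplaybreaks[3]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\esssup}{\operatorname{ess\text{-}sup}}

\begin{document}
\title{A Note on Non-Divergence and Global Convergence of Multilayer Neural Networks in the Mean Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
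\maketitle

\begin{abstract}
Pham and Nguyen proved a global convergence guarantee for the mean field limit of networks of any depth. It needs a correlated initialization that is bidirectionally diverse at every layer. It also assumes that the weights converge, and that the velocity of the last layer vanishes uniformly over the neurons.

In this note, we replace both convergence hypotheses by non-divergence and dispense with diversity. We take a first activation from a class containing erf, normalized inputs, and finitely many neuron types in the second layer. At any depth, a trajectory that once beats the constant predictors then either tends to infinity in norm or approaches the Bayes risk. The upper layers are arbitrary if the target satisfies a mild geometric condition, and the data are arbitrary if the upper layers are narrow and have monotone activations. The proof rests on a measure that training preserves exactly, and on a rigidity property of the limiting predictor. A second theorem treats general activations and second layers, including trajectories of finite length with no uniform or Morse--Sard condition.
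\end{abstract}

\section{Introduction}

Under the mean field (MF) scaling, the training of a wide neural network is described by a nonlinear evolution in which features move by an amount of order one. This description was found first for two layers \cite{MMN18,CB18} and later for more \cite{Ngu19,AOY19,NP23}. A basic question is whether this evolution, with no noise or regularization, minimizes the population loss.

Pham and Nguyen \cite{PN20} gave a conditional answer at every depth. Besides regularity and universal approximation, their theorem has three hypotheses. The initialization is bidirectionally diverse: at every hidden layer, the incoming and outgoing weights of a neuron have full joint support in function space. The weights converge as $t\to\infty$. Finally, the essential supremum of the last layer's velocity tends to zero. Given diversity, this last hypothesis already says that the residual tends to zero; see (\ref{eq:esssup}) below. In \cite[Section 8]{NP23} it is exchanged for Morse--Sard conditions on the limit.

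The assumption that a limit exists has persisted. It appears for three layers \cite{PN21}, for the maximal update scaling \cite{CYZG25}, and in the recent two-layer results of Petit, Poon and Peyr\'e \cite{PPP26}, which also need a regular value or a non-degeneracy condition at the limit. Guarantees that avoid it use other structure, such as noise \cite{MMN18,TGH26}, a finite sample and a partially trained network \cite{CVB22}, or a start near the target \cite{CCCF26}.

Our main result is a guarantee for the population loss, at any depth and with all layers trained, in which nothing is assumed to converge. It suffices that the norm of the weights does not tend to infinity. No support condition is placed on any layer, and the non-convex losses of \cite{PN20} are allowed. In exchange, we restrict the first activation, the norm of the inputs and the second layer, and we impose a condition on either the target or the upper layers. The result therefore does not contain that of \cite{PN20}. A second theorem lifts the first three restrictions and applies to the initialization of \cite{PN20}, of which it uses only the first diversity condition.

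Two observations drive the proof. The first is that, if the first activation solves a Hermite-type differential equation, the flow of the first-layer neurons preserves an explicit measure, whatever the other layers do. Full support can be lost in the limit $t\to\infty$, but the bound on concentration given by this measure is uniform in time. The second is that universal approximation need not be carried through the depth. If it holds at the first layer, then a limiting predictor has zero input gradient wherever it is wrong. For a regular target, such a predictor is optimal or constant.

Several ingredients come from earlier work. We use the flow of a test neuron from \cite{PN20}, a topological argument from \cite{PN21}, and the idea of an escaping set of neurons from \cite{CB18}. That one wide layer forces the backpropagated signal to vanish at a critical point appears, for finite samples, in \cite{NH17}. Eigenfunctions of the Laplacian were used to exclude local minima of shallow networks in \cite{PRSZ18}, and Liouville's formula is applied to a two-neuron model in \cite{LLWW26}. For Langevin dynamics, \cite{TGH26} uses the stationary measure to transfer properties of the initialization to all times. Our invariant measure plays a similar role without noise.

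\paragraph*{Organization.}
Section \ref{sec:setup} recalls the model. Section \ref{sec:global} states and proves the main result (Theorem \ref{thm:main}), a corollary for Gaussian initializations, and the result for general activations (Theorem \ref{thm:general}). Section \ref{sec:connection} returns to finite widths.

\paragraph*{Notations.}
Constants $K$ may depend on the setup, including the depth, and constants $K_M$ also on $M$. Their values may vary between occurrences. Euclidean and Hilbert norms are written $|\cdot|$, while $\|\cdot\|_p$ is the $L^p$ norm over the neuron variables. We set $[n]=\{1,\dots,n\}$.

\section{Multilayer neural networks and the mean field limit}\label{sec:setup}

\subsection{Multilayer neural network}

The model is that of \cite{PN20}. Fix a depth $L\ge3$, widths $n_1,\dots,n_{L-1}$, and $n_0=n_L=1$. On an input $x\in\R^d$, the weights $\mathbf W=\{\mathbf w_i\}_{i\le L}$ produce
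\[
\mathbf H_1(x,j_1)=\langle\mathbf w_1(j_1),x\rangle,\qquad
\mathbf H_i(x,j_i)=\frac1{n_{i-1}}\sum_{j_{i-1}=1}^{n_{i-1}}\mathbf w_i(j_{i-1},j_i)\,\varphi_{i-1}(\mathbf H_{i-1}(x,j_{i-1}))
\]
for $2\le i\le L$, and the output $\hat{\mathbf y}(x;\mathbf W)=\varphi_L(\mathbf H_L(x,1))$. Let $\cL:\R\times\R\to\R_{\ge0}$ be the loss, and let $(x(k),y(k))$ be independent samples from a distribution $\cP$. Stochastic gradient descent (SGD) with step $\epsilon$ and schedules $\xi_i\ge0$ reads
\[
\mathbf w_i(k+1)=\mathbf w_i(k)-\epsilon\,\xi_i(k\epsilon)\,n_{i-1}n_i\,\nabla_{\mathbf w_i}\cL\big(y(k),\hat{\mathbf y}(x(k);\mathbf W(k))\big).
\]

\subsection{Mean field limit}

A neuronal ensemble is a product $\prod_{i=1}^L(\Omega_i,P_i)$ of probability spaces with $\Omega_L=\{1\}$. Let $C_i\sim P_i$ be independent. We write $\HH=L^2(P_2)$ and take this space to be separable. A parameter $W$ consists of functions $w_1:\Omega_1\to\R^d$ and $w_i:\Omega_{i-1}\times\Omega_i\to\R$ for $2\le i\le L$. We measure it by
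\[
\|W\|=\sum_{i=1}^L\|w_i\|_4 .
\]
The forward pass is
\[
H_1(x,c_1)=\langle w_1(c_1),x\rangle,\qquad
H_i(x,c_i)=\E_{C_{i-1}}\big[w_i(C_{i-1},c_i)\varphi_{i-1}(H_{i-1}(x,C_{i-1}))\big],
\]
with $h(x)=H_L(x,1)$ and $\hat y(x)=\varphi_L(h(x))$. The backward pass starts from $J_L=1$ and continues, for $i=L-1,\dots,1$, with
\[
B_i(x,c_i)=\E_{C_{i+1}}\big[w_{i+1}(c_i,C_{i+1})J_{i+1}(x,C_{i+1})\big],\qquad J_i=\varphi_i'(H_i)B_i .
\]
We regard $J_2(x)=J_2(x,\cdot)$ as an element of $\HH$. For $(X,Y)\sim\cP$, fix a conditional distribution of $Y$ given $X$, and define the residual $r$ by
\[
\rho(x,a)=\E\big[\partial_2\cL(Y,a)\,\big|\,X=x\big],\qquad r(x)=\rho(x,\hat y(x))\,\varphi_L'(h(x)).
\]
The argument $W$ is displayed when needed. The MF ODEs are $\partial_tw_i(t)=-\xi_i(t)g_i(W(t))$, where
\[
g_1(c_1)=\E_X\big[r(X)J_1(X,c_1)X\big],\qquad
g_i(c_{i-1},c_i)=\E_X\big[r(X)J_i(X,c_i)\varphi_{i-1}(H_{i-1}(X,c_{i-1}))\big].
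\]
The ensemble, together with the initial condition $W(0)=\{w_i^0\}_{i\le L}$, is called a neuronal embedding. We denote by $\mu_t$ the law of $(w_1(t,C_1),w_2(t,C_1,\cdot))$ on $\R^d\times\HH$, and by $\cP_X$ the law of $X$.

\section{Convergence to global optima}\label{sec:global}

\subsection{Main result: global convergence}

The population loss and the Bayes risk are
\[
\sL(W)=\E\big[\cL(Y,\hat y(X;W))\big],\qquad
\sL_*=\inf_{\tilde y:\,\R^d\to\R}\E\big[\cL(Y,\tilde y(X))\big],
\]
where $\tilde y$ ranges over measurable functions. Our standing conditions follow \cite{PN20}, with the first two layers trained at unit rate as in \cite{PN21}.

\begin{assumption}\label{as:basic}
The following hold.
\begin{enumerate}
\item Regularity:
\begin{itemize}
\item $\varphi_1,\dots,\varphi_{L-1}$ are bounded, every $\varphi_i'$ is bounded and Lipschitz, and $\varphi_L'$ has no zero;
\item $\partial_2\cL$ is bounded and uniformly Lipschitz in its second variable, and $\E[\cL(Y,0)]<\infty$;
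\item $|X|\le R$ almost surely;
\item every $\xi_i$ is bounded and Lipschitz, and $\xi_1=\xi_2=1$;
\item $\sup_{k\ge1}k^{-1/2}\|w_i^0\|_k<\infty$ for every $i$.
\end{itemize}
\item Universal approximation: the functions $\varphi_1(\langle u,\cdot\rangle)$, $u\in\R^d$, span a dense subspace of $L^2(\cP_X)$.
\item Loss: one of two cases occurs.
\begin{itemize}
\item Case 1: $\cL$ is convex in its second variable.
\item Case 2: $Y$ is a function of $X$, and $\cL(y,a)=0$ whenever $\partial_2\cL(y,a)=0$.
\end{itemize}
\end{enumerate}
\end{assumption}

The next assumption takes the place of diversity in the upper layers.

\begin{assumption}\label{as:upper}
At some time $t_0\ge0$, the network beats the constant predictors:
\begin{equation}\label{eq:beat}
\sL(W(t_0))<\E\big[\cL(Y,\varphi_L(a))\big]\qquad\text{for all }a\in\R.
\end{equation}
In addition, at least one of the following holds.
\begin{enumerate}[label=(\alph*)]
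\item Regular target: $\cP_X$ is carried by a connected embedded $C^1$ submanifold $\cM\subset\R^d$, and charges every nonempty open subset of $\cM$. There is $y_*\in C^1(\cM)$ without critical points such that $y_*(x)$ is the unique zero of $\rho(x,\cdot)$ for $\cP_X$-almost every $x$.
\item Narrow top: $\Omega_i$ is a single point for $3\le i\le L-1$, and $\varphi_i'$ has no zero for $2\le i\le L-1$.
\end{enumerate}
If (b) holds and $\varphi_i(0)=0$ for $3\le i\le L-1$, then (\ref{eq:beat}) is required only for $a=0$.
\end{assumption}

Alternative (a) says nothing about the network. Suppose that $X$ has a positive density on a connected manifold of dimension at least two, and that $\rho(x,\cdot)$ has a unique zero $y_*(x)$, which is $C^1$ in $x$ with isolated critical points. Deleting these points gives (a). For instance, $y_*$ can be any Morse function, with $Y$ equal to $y_*(X)$ plus independent symmetric integrable noise and $\cL(y,a)=\log\cosh(a-y)$. A non-convex example is $Y=y_*(X)$ with $\cL(y,a)=\log(1+(a-y)^2)$. Alternative (b) says nothing about the data, and its condition on the $\Omega_i$ is empty for $L=3$.

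A condition like (\ref{eq:beat}) appears in \cite{PN21}. It is necessary for global convergence unless a constant is already optimal, and it cannot be omitted below. Indeed, let $\Omega_2$ be finite, $\mu_0$ standard Gaussian, $\varphi_2(0)=0$ and $w_3^0=0$. Then $H_2=J_2=0$, the first three layers never move, and the output never depends on $x$.

\begin{assumption}\label{as:first}
The first two layers satisfy the following.
\begin{enumerate}
\item Activation: $\varphi_1''(z)+\alpha z\varphi_1'(z)+\beta\varphi_1(z)=0$ on $\R$, for some constants $\alpha,\beta$.
\item Normalization: $|X|=R$ almost surely.
\item Initialization: $\Omega_2$ is finite, and $\mu_0$ is not singular with respect to Lebesgue measure on $\R^d\times\HH$.
\end{enumerate}
\end{assumption}

The activations $\erf z$, $\sin z$ and $e^{-z^2/2}$ qualify, with $(\alpha,\beta)=(2,0)$, $(0,1)$ and $(1,1)$. Any bounded input $\tilde X$ can be normalized by passing to
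\[
X=\Big(\tilde X,\;1,\;\sqrt{R^2-1-|\tilde X|^2}\Big)
\]
with $R$ large. This smooth embedding preserves Assumption \ref{as:upper}(a). It also supplies a bias, and hence universal approximation: for bounded non-constant $\varphi_1$, the functions $\varphi_1(\langle u,\cdot\rangle+a)$ have dense span in $L^2$ of any finite measure \cite{Hor91}. The law $\mu_0$ may be supported in an arbitrarily small ball. Assumption \ref{as:first} does not constrain $\Omega_3,\dots,\Omega_{L-1}$ or $w_3^0,\dots,w_L^0$.

\begin{thm}[{\cite[Theorem 1]{PN20}, \cite[Section 3]{NP23}}]\label{thm:exist}
Under the regularity conditions of Assumption \ref{as:basic}, the MF ODEs have a unique solution on $[0,\infty)$.
\end{thm}

Our main result concerns this solution.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:basic}, \ref{as:upper} and \ref{as:first} hold. Then $\|W(t)\|\to\infty$ as $t\to\infty$, or
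\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\sL(W(t))=\inf_W\sL(W)=\sL_*,\qquad\text{with }\sL_*=0\text{ in Case 2.}
\end{equation}
\end{thm}

Thus one bounded sequence $W(t_n)$ with $t_n\to\infty$ is enough. In particular, the trajectory cannot drift forever within a bounded set of suboptimal parameters. We do not exclude divergence. It must occur when no optimal predictor is a limit of networks of bounded norm, and the theorem then says nothing about the loss.

For independent Gaussian weights, (\ref{eq:beat}) can be verified, so that the dichotomy holds with no hypothesis on the trajectory.

\begin{cor}\label{cor:gauss}
Let Assumption \ref{as:basic} hold with $|X|=R$, $\varphi_1=\erf$, $\varphi_2=\dots=\varphi_{L-1}=\tanh$, and $\varphi_L$ the identity. Let $P_i$ be uniform on $[N_i]$ for $2\le i\le L-1$. Let $\mu_0$ be standard Gaussian on $\R^{d+N_2}$, and draw all entries of $w_3^0,\dots,w_L^0$ independently from $\mathcal N(0,1)$. Suppose that either
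\begin{enumerate}[label=(\roman*)]
\item the target is regular in the sense of Assumption \ref{as:upper}(a), and $a=0$ minimizes $\E[\cL(Y,a)]$; or
\item $N_i=1$ for $3\le i\le L-1$.
\end{enumerate}
Then, almost surely, $\|W(t)\|\to\infty$ or (\ref{eq:goal}) holds.
\end{cor}

The next result drops Assumption \ref{as:first} altogether, so it allows $\varphi_1=\tanh$, unnormalized inputs and any $\Omega_2$. We say that $\mu_0$ \emph{covers} $\R^d$ if its support contains the graph of a bounded continuous map $f:\R^d\to\HH$.

\begin{thm}\label{thm:general}
Under Assumptions \ref{as:basic} and \ref{as:upper}, each of the following implies (\ref{eq:goal}).
\begin{enumerate}[label=(\roman*)]
\item $\int_0^\infty\|\partial_tW(t)\|\,dt<\infty$ and $\supp\mu_0=\R^d\times\HH$.
\item $\int_0^\infty\|\partial_tW(t)\|\,dt<\infty$, the law $\mu_0$ covers $\R^d$, and $\Omega_2$ is a single point.
\item The law $\mu_0$ covers $\R^d$, and there are times $t_n\to\infty$ such that $\sup_n\|W(t_n)\|<\infty$ and $\esssup\E_{C_2}|\partial_tw_2(t_n,C_1,C_2)|\to0$.
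\end{enumerate}
\end{thm}

The support condition in (i) is the first of the $L-1$ diversity conditions of \cite{PN20}. Finite length is stronger than the convergence of the weights assumed there, but (i) needs neither an essential supremum condition nor a Morse--Sard condition.

To see why this matters, recall that under the diversity and approximation hypotheses of \cite{PN20}, the function $H_{L-1}(\cdot,C_{L-1})$ has full support in $L^2(\cP_X)$ at all times. With $\xi_L=1$, this gives
\begin{equation}\label{eq:esssup}
\esssup|\partial_tw_L|=\sup_{\psi\in L^2(\cP_X)}\big|\E[r(X)\varphi_{L-1}(\psi(X))]\big|\ \ge\ \tfrac12\big(\sup\varphi_{L-1}-\inf\varphi_{L-1}\big)\,\E|r(X)|.
\end{equation}
For the inequality, let $\psi$ take one value on $\{r>0\}$ and another elsewhere, exchange the two values, and subtract. So the essential supremum condition postulates that the residual vanishes, whereas Theorem \ref{thm:main} and parts (i) and (ii) prove this.

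Parts (ii) and (iii) allow $w_2^0,\dots,w_{L-1}^0$ to be constants, provided $w_1^0(C_1)$ has full support. All neurons of each layer from the second to the $(L-2)$-th then coincide forever. This is the kind of degeneracy that i.i.d.\ initializations cause \cite{AOY19,NP23}, and under Assumption \ref{as:upper} it is no obstacle. Part (iii) is an analog, at any depth, of the three-layer theorem of \cite{PN21}.

Here is the idea of the proofs. The outgoing weights of a first-layer neuron located at $u$ have velocity $-G_t(u)$, where
\begin{equation}\label{eq:G}
G_t(u)=\E_X\big[r(X;W(t))\,J_2(X;W(t))\,\varphi_1(\langle u,X\rangle)\big]\in\HH .
\end{equation}
Dissipation of the loss makes $G_t$ small where the neurons are. We need it to be small everywhere. A nonzero limit of $G_t$ would be analytic, so the neurons would have to gather on a null set, which the invariant measure forbids. Once $G_t$ vanishes in the limit, universal approximation gives $rJ_2=0$. The input reaches the output only through the second layer, so $r\nabla_x\hat y=0$. At each point, the differential of the limiting predictor is therefore zero or that of $y_*$. By continuity it cannot switch between the two.

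\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
There are five steps. Only Step 2 uses Assumption \ref{as:first}.

\paragraph*{Step 1: A priori estimates.}
Let $\BB=\{x:|x|\le R+1\}$. We first show that, on $\BB\times\{\|W\|\le M\}$,
\begin{equation}\label{eq:lip}
\begin{gathered}
h\in\R,\ \nabla_xh\in\R^d\text{ and }J_2\in\HH\text{ are $K_M$-bounded and $K_M$-Lipschitz in }(x,W),\\
\|J_2\|_4\le K_M,\qquad|\nabla_xh|\le K_M|J_2|.
\end{gathered}
\end{equation}
Take two points $(x,W)$ and $(\tilde x,\tilde W)$, mark the quantities at the second with a tilde, and put $\delta=|x-\tilde x|+\|W-\tilde W\|$. Then $\|H_1-\tilde H_1\|_4\le K_M\delta$. For $i\ge2$, the Cauchy--Schwarz inequality gives
\[
\|H_i\|_4\le KM,\qquad\|H_i-\tilde H_i\|_4\le K\|w_i-\tilde w_i\|_4+K\|w_i\|_4\|H_{i-1}-\tilde H_{i-1}\|_2 .
\]
Hence $\|H_i-\tilde H_i\|_4\le K_M\delta$ for all $i$. In the backward pass,
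\begin{align*}
\|J_i\|_4&\le K\|B_i\|_4\le K\|w_{i+1}\|_4\|J_{i+1}\|_2,\\
\|B_i-\tilde B_i\|_2&\le\|w_{i+1}-\tilde w_{i+1}\|_2\|J_{i+1}\|_2+\|\tilde w_{i+1}\|_2\|J_{i+1}-\tilde J_{i+1}\|_2,\\
\|J_i-\tilde J_i\|_2&\le K\|H_i-\tilde H_i\|_4\|B_i\|_4+K\|B_i-\tilde B_i\|_2 .
\end{align*}
Downward induction yields $\|J_i\|_4\le K_M$ and $\|J_i-\tilde J_i\|_2\le K_M\delta$. Differentiating the forward pass under the expectations gives $\nabla_xh=\E[J_1(x,C_1)w_1(C_1)]$. Since $\|J_1\|_2\le KM|J_2|$, we obtain (\ref{eq:lip}).

Next, we claim that
\begin{equation}\label{eq:unit}
\|W(s)\|\le M\quad\Longrightarrow\quad\|W(t)\|+\|\partial_tW(t)\|\le K_M\quad\text{for }t\in[s,s+1].
\end{equation}
Let $w_i^*$ and $J_i^*$ be the pointwise suprema of $|w_i|$ and $|J_i|$ over $t\in[s,s+1]$ and $x\in\BB$. As $r$ is bounded,
\[
|\partial_tw_i|\le KJ_i^*,\qquad w_i^*\le|w_i(s)|+KJ_i^*,\qquad\|J_{i-1}^*\|_4\le K\|w_i^*\|_4\|J_i^*\|_2,
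\]
the last for $i\ge2$. Downward induction from $J_L^*=1$ proves (\ref{eq:unit}).

The same envelopes justify differentiation in $t$ under the expectations. We get
\[
\partial_th(x)=\E\big[J_1\langle\partial_tw_1,x\rangle\big]+\sum_{i=2}^L\E\big[J_i\,\partial_tw_i\,\varphi_{i-1}(H_{i-1})\big],
\]
and therefore
\begin{equation}\label{eq:energy}
\frac{d}{dt}\sL(W(t))=-\sum_{i=1}^L\xi_i(t)\|g_i(W(t))\|_2^2\le-I(t),\qquad I(t)=\int|G_t(u)|^2\,\mu_t(du,db).
\end{equation}
In particular the loss is non-increasing, and $\int_0^\infty I(t)\,dt<\infty$.

The residual is a bounded Lipschitz function of $h(x)$, uniformly in $x$. So if $\|W(s)\|,\|W(t)\|\le M$, then $G_t$ and $\nabla G_t$ are $K_M$-bounded and $K_M$-Lipschitz, and
\begin{equation}\label{eq:Gtime}
\sup_u\big(|G_t(u)-G_s(u)|+|\nabla G_t(u)-\nabla G_s(u)|\big)\le K_M\|W(t)-W(s)\|.
\end{equation}
Consider a test neuron $\theta=(u,b)\in\R^d\times\HH$ that moves by
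\begin{equation}\label{eq:test}
\dot u=-\nabla_u\langle b,G_t(u)\rangle,\qquad\dot b=-G_t(u).
\end{equation}
This vector field is continuous in $t$ and locally Lipschitz in $\theta$. On $[0,T]$ it satisfies $|\dot b|\le K_T$ and $|\dot u|\le K_T|b|$. Solutions thus extend to all of $[0,T]$, forward and backward. The map $\Psi_t$ from time $0$ to time $t$ is consequently a homeomorphism of $\R^d\times\HH$. For almost every $c_1$, the pair $(w_1(t,c_1),w_2(t,c_1,\cdot))$ solves (\ref{eq:test}). Hence $\mu_t=\mu_0\circ\Psi_t^{-1}$.

\paragraph*{Step 2: An invariant measure.}
Suppose that $\|W(t)\|$ does not tend to infinity. We show that there are times $t_n\to\infty$ with
\begin{equation}\label{eq:stationary}
\sup_n\|W(t_n)\|<\infty\qquad\text{and}\qquad|G_{t_n}(u)|\to0\quad\text{for every }u\in\R^d .
\end{equation}

The space $\HH$ is now finite-dimensional. Define
\[
Q(u,b)=\frac{R^2}{2}\big(\alpha|u|^2+\beta|b|^2\big),\qquad m(du,db)=e^{Q(u,b)}\,du\,db .
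\]
We claim that $\Psi_t$ preserves $m$. The linear differential equation in Assumption \ref{as:first} has no singular point, so $\varphi_1$ extends to an entire function. The vector field (\ref{eq:test}) is then $C^1$ in $\theta$, with derivative continuous in $(t,\theta)$. Since $|X|=R$, the equation for $\varphi_1$ gives
\[
\Delta_uG_t(u)=R^2\,\E_X\big[rJ_2\,\varphi_1''(\langle u,X\rangle)\big]=-R^2\big(\alpha\,(u\cdot\nabla_u)G_t(u)+\beta\,G_t(u)\big).
\]
The velocity $\dot b$ does not depend on $b$. Along a solution, the divergence of the vector field is therefore
\[
-\langle b,\Delta_uG_t(u)\rangle=-R^2\big(\alpha\langle u,\dot u\rangle+\beta\langle b,\dot b\rangle\big)=-\frac{d}{dt}Q(u,b).
\]
By Liouville's formula, $\det D\Psi_t(\theta)=\exp\big(Q(\theta)-Q(\Psi_t(\theta))\big)$. A change of variables proves the claim.

The absolutely continuous part of $\mu_0$ has positive mass, and $m$ is equivalent to Lebesgue measure. Hence there are $\delta,\eta>0$ such that $m(A)<\delta$ implies $\mu_0(A)\le1-\eta$ for Borel sets $A$. Applying this to $\Psi_t^{-1}(A)$, we obtain
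\begin{equation}\label{eq:spread}
m(A)<\delta\quad\Longrightarrow\quad\mu_t(A)\le1-\eta\quad\text{for all }t\ge0 .
\end{equation}

Choose $s_n\to\infty$ with $\|W(s_n)\|$ bounded. Since $I$ is integrable, there are $t_n\in[s_n,s_n+1]$ with $I(t_n)\to0$. By (\ref{eq:unit}), $\|W(t_n)\|$ is bounded. The laws $\mu_{t_n}$ are thus tight, and the functions $(rJ_2)(\cdot\,;W(t_n))$ are bounded in $L^2(\cP_X;\HH)$. Along a subsequence, they converge weakly to a probability measure $\bar\mu$ and to a function $\bar D$, respectively. Then $G_{t_n}$ converges pointwise to
\[
\bar G(u)=\E_X\big[\bar D(X)\varphi_1(\langle u,X\rangle)\big].
\]
The functions $G_{t_n}$ are uniformly bounded and uniformly Lipschitz, so the convergence is locally uniform. Together with tightness, this gives $\int|\bar G|^2d\bar\mu=\lim_nI(t_n)=0$. Thus $\bar\mu$ is carried by $S=\{\bar G=0\}\times\HH$.

The function $\bar G$ is real analytic, because $\varphi_1$ is entire and $X$ is bounded. If it were not identically zero, we would have $m(S)=0$. Some open set $O\supset S$ would then have $m(O)<\delta$. By the portmanteau theorem and (\ref{eq:spread}),
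\[
1=\bar\mu(O)\le\liminf_n\mu_{t_n}(O)\le1-\eta,
\]
which is impossible. So $\bar G\equiv0$, and (\ref{eq:stationary}) holds.

The remaining steps deduce (\ref{eq:goal}) from (\ref{eq:stationary}) under Assumptions \ref{as:basic} and \ref{as:upper} alone. In them, $\HH$ may be infinite-dimensional.

\paragraph*{Step 3: The limit is flat wherever it is wrong.}
Write $h^n$, $r^n$ and $J^n$ for $h$, $r$ and $J_2$ at $W(t_n)$, and let $M=\sup_n\|W(t_n)\|$. The functions $J^n$ need not have a convergent subsequence, so we work with the kernels
\[
k^n(x,x')=\langle J^n(x),J^n(x')\rangle .
\]
By (\ref{eq:lip}) and the Arzel\`a--Ascoli theorem, we may assume that $h^n\to\bar h$ in $C^1(\BB)$ and $k^n\to\bar k$ uniformly on $\BB^2$. Put
\[
\bar y=\varphi_L\circ\bar h,\qquad\bar r(x)=\rho(x,\bar y(x))\,\varphi_L'(\bar h(x)).
\]
Then $r^n\to\bar r$ uniformly. Since $\partial_2\cL$ is bounded and the loss is monotone in time,
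\begin{equation}\label{eq:limitloss}
\lim_{t\to\infty}\sL(W(t))=\E\big[\cL(Y,\bar y(X))\big]\le\sL(W(t_0)).
\end{equation}

For all $u\in\R^d$ and $x'\in\BB$, it follows from (\ref{eq:stationary}) that
\[
\E_X\big[\bar r(X)\bar k(X,x')\varphi_1(\langle u,X\rangle)\big]=\lim_n\langle G_{t_n}(u),J^n(x')\rangle=0 .
\]
By universal approximation, $\bar r(X)\bar k(X,x')=0$ almost surely, for each $x'$. Apply this to a countable dense set of points $x'$ and use the continuity of $\bar k$. For $\cP_X$-almost every $x$, the identity $\bar r(x)\bar k(x,x')=0$ then holds for all $x'$, in particular for $x'=x$. With the last bound in (\ref{eq:lip}), we conclude that for $\cP_X$-almost every $x$,
\begin{equation}\label{eq:flat}
\bar r(x)\ne0\quad\Longrightarrow\quad|J^n(x)|\to0\quad\text{and}\quad\nabla\bar y(x)=0 .
\end{equation}

\paragraph*{Step 4: Rigidity.}
We show that $\bar r=0$ almost everywhere.

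Assume first that the target is regular. Note that $\cM\subset\supp\cP_X$ lies in the interior of $\BB$. Let $\mathrm d$ denote the differential on $\cM$, and let
\[
U=\{x\in\cM:\ \bar y(x)\ne y_*(x)\}.
\]
This set is open in $\cM$. At almost every $x\in U$ we have $\bar r(x)\ne0$, and so $\mathrm d\bar y(x)=0$ by (\ref{eq:flat}). Such points are dense in $U$. By continuity, $\mathrm d\bar y=0$ on the closure of $U$ in $\cM$. On the open complement of this closure, $\bar y=y_*$ and hence $\mathrm d\bar y=\mathrm dy_*$. Consequently
\[
\cM=\{\mathrm d\bar y=0\}\cup\{\mathrm d\bar y=\mathrm dy_*\}.
\]
Both sets are closed, and they are disjoint because $y_*$ has no critical point. As $\cM$ is connected, one of them is empty. If the second is empty, then $\bar y$ equals a constant $\varphi_L(a)$ on $\cM$, and (\ref{eq:limitloss}) contradicts (\ref{eq:beat}). So the first is empty, and so is its subset $U$. Thus $\bar y=y_*$ on $\cM$, and $\bar r=0$ almost everywhere.

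Now assume that the top is narrow. The weights $w_4,\dots,w_L$ are scalars, and at $W(t_n)$ we have
\begin{equation}\label{eq:narrow}
J^n(x,c_2)=v^n(c_2)\,\varphi_2'(H_2(x,c_2))\prod_{i=3}^{L-1}\varphi_i'(H_i(x)),\qquad v^n(c_2)=w_3(t_n,c_2)\prod_{i=4}^Lw_i(t_n).
\end{equation}
Here $\|v^n\|_4\le K_M$, $\|H_2(x,\cdot)\|_1\le KM$, and $|H_i(x)|\le KM$ for $i\ge3$. Suppose that $\bar r\ne0$ with positive probability. By (\ref{eq:flat}), $|J^n(x_0)|\to0$ for some $x_0\in\BB$.

Fix $A>0$. On the set $\{c_2:|H_2(x_0,c_2)|\le A\}$, the product of the derivatives in (\ref{eq:narrow}) has absolute value at least some $\kappa_A>0$ independent of $n$. On its complement we use the Cauchy--Schwarz and Markov inequalities. This gives
\[
\|v^n\|_2^2\le\kappa_A^{-2}|J^n(x_0)|^2+\|v^n\|_4^2\,(KM/A)^{1/2}.
\]
Letting $n\to\infty$ and then $A\to\infty$, we find $\|v^n\|_2\to0$. By (\ref{eq:narrow}), $J^n\to0$ uniformly on $\BB$. By (\ref{eq:lip}), $\bar h$ is then a constant $a$.

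If moreover $\varphi_i(0)=0$ for $3\le i\le L-1$, then $|\varphi_i(z)|\le K|z|$ for these $i$. In that case $|h^n|\le K\|v^n\|_1$, and so $a=0$. Either way, (\ref{eq:limitloss}) contradicts Assumption \ref{as:upper}.

\paragraph*{Step 5: Concluding.}
Since $\varphi_L'$ has no zero, $\rho(x,\bar y(x))=0$ for $\cP_X$-almost every $x$. We finish as in \cite{PN20}. In Case 1, convexity shows that $\bar y(x)$ minimizes $a\mapsto\E[\cL(Y,a)\,|\,X=x]$ for almost every $x$. In Case 2, $\partial_2\cL(Y,\bar y(X))=0$ and hence $\cL(Y,\bar y(X))=0$ almost surely. In both cases, the limit in (\ref{eq:limitloss}) equals $\sL_*$. Finally, $\sL_*\le\inf_W\sL(W)\le\sL(W(t))$ for all $t$, which yields (\ref{eq:goal}).
\end{proof}

\subsection{Proof of Corollary \ref{cor:gauss}}

\begin{proof}
Assumption \ref{as:first} holds. The vector $w_2^0(C_1,\cdot)$ is centered and independent of $w_1^0(C_1)$. Hence $H_i=0$ at time $0$ for all $i\ge2$, and $\sL(W(0))=\E[\cL(Y,0)]$. It follows that $J_2(x;W(0))$ is a vector $\zeta$ that does not depend on $x$. Its coordinates are nonzero polynomials in the entries of $w_3^0,\dots,w_L^0$, so $\zeta\ne0$ almost surely. We have
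\[
G_0(u)=\zeta\;\E\big[\rho(X,0)\erf(\langle u,X\rangle)\big].
\]
If $\rho(X,0)=0$ almost surely, then $W(0)$ is optimal by the argument of Step 5, and (\ref{eq:goal}) holds. Otherwise $G_0\not\equiv0$ by universal approximation, and $I(0)>0$ because $\mu_0$ has full support. The function $I$ is continuous, so (\ref{eq:energy}) gives $\sL(W(t))<\E[\cL(Y,0)]$ for every $t>0$. Assumption \ref{as:upper} follows under either (i) or (ii), and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
By Steps 1 and 3--5 of the proof of Theorem \ref{thm:main}, it suffices to establish (\ref{eq:stationary}).

\paragraph*{Step 1: Every position is occupied.}
Suppose that $\mu_0$ covers $\R^d$ by the graph of $f$. Fix $t\ge0$ and $u_*\in\R^d$. The first component of $\Psi_t(u,f(u))$ has the form $u+e(u)$. The map $e$ is continuous, and it is bounded by the estimates following (\ref{eq:test}). Brouwer's theorem gives a fixed point of $u\mapsto u_*-e(u)$. Hence some solution of (\ref{eq:test}) that starts on the graph of $f$ has $u(t)=u_*$.

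Its starting point lies in $\supp\mu_0$. By the continuity of $\Psi_t$ and $G_t$,
\[
\|G_t(u_*)\|_1\le\esssup\E_{C_2}|\partial_tw_2(t,C_1,C_2)| .
\]
Under (iii), $\|G_{t_n}(u_*)\|_4$ is bounded by (\ref{eq:lip}). The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ now gives (\ref{eq:stationary}). This settles (iii).

\paragraph*{Step 2: An almost monotone quantity.}
Under (i) or (ii), $\|W(t)\|$ is bounded. By (\ref{eq:unit}) and (\ref{eq:Gtime}), there is a bounded integrable function $\sigma\ge0$ such that
\[
\sup_u|G_t(u)-G_s(u)|\le\int_s^t\sigma(\tau)\,d\tau\qquad\text{for }s\le t .
\]
So $G_t$ converges uniformly to some $\bar G$, and we must show that $\bar G\equiv0$. Suppose that $|\bar G(u_*)|=4\gamma>0$. Choose $T$ with $\int_T^\infty\sigma\le\gamma$. Then $|G_t(u_*)|\ge3\gamma$ for all $t\ge T$.

Along a solution of (\ref{eq:test}), at times when $b\ne0$, set
\[
q(t)=\frac{d}{dt}|b(t)|=-\frac{\langle b(t),G_t(u(t))\rangle}{|b(t)|}.
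\]
This function is locally Lipschitz, and $|q|\le|G_t(u)|$. At almost every time,
\[
|b|\dot q+q^2=\frac{d}{dt}\big(|b|q\big)\ge|G_t(u)|^2+|\dot u|^2-\sigma|b| .
\]
Hence $\dot q\ge-\sigma$, and
\begin{equation}\label{eq:mono}
q(t)\ge q(s)-\gamma\qquad\text{whenever }T\le s\le t\text{ and }b\ne0\text{ on }[s,t].
\end{equation}

We claim that no solution starting in $\supp\mu_0$ has
\begin{equation}\label{eq:escape}
b(s)\ne0\quad\text{and}\quad q(s)>2\gamma\qquad\text{at some time }s\ge T.
\end{equation}
For fixed $s$, these conditions define an open set of starting points. If it met $\supp\mu_0$, it would have mass $p>0$. For each solution from this set, (\ref{eq:mono}) gives $q>\gamma$ after time $s$ as long as $b\ne0$. Thus $|b|$ increases and never vanishes, and $|G_t(u(t))|>\gamma$ for all $t\ge s$. Then $I(t)\ge p\gamma^2$ for all $t\ge s$, contrary to the integrability of $I$.

\paragraph*{Step 3: Concluding.}
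Under (i), consider the solution that passes through $(u_*,-G_T(u_*))$ at time $T$. It starts in $\supp\mu_0$ and has $q(T)\ge3\gamma$, which contradicts the claim.

Under (ii), $\HH=\R$. Given $s>T$, Step 1 provides a solution that starts on the graph of $f$ and has $u(s)=u_*$. If $b(s)=0$, then shortly after time $s$ the number $b(t)$ has the sign of $-G_t(u(t))$, and $q(t)=|G_t(u(t))|>2\gamma$. The claim excludes this. So $b(s)\ne0$ and $|q(s)|\ge3\gamma$, and the claim forces $q(s)\le-3\gamma$.

Going back in time from $s$, (\ref{eq:mono}) gives $q\le-2\gamma$ as long as $b\ne0$ and $t\ge T$. Thus $|b|$ grows in that direction and cannot vanish on $[T,s]$. We obtain
\[
2\gamma(s-T)\le|b(T)|\le\sup|f|+K_T .
\]
The right-hand side does not depend on $s$, and a large $s$ gives a contradiction.
\end{proof}

\section{Connection to large-width neural networks}\label{sec:connection}

The results pass to finite networks through the coupling of \cite{NP23}. For simplicity, let $n_1=\dots=n_{L-1}=n$.
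\begin{enumerate}
\item Solve the MF ODEs from the given neuronal embedding to obtain $W(t)$.
\item Draw labels $C_i(j_i)\sim P_i$, $j_i\in[n_i]$, independently of each other and of the data. Run SGD from $\mathbf w_1(0,j_1)=w_1^0(C_1(j_1))$ and $\mathbf w_i(0,j_{i-1},j_i)=w_i^0(C_{i-1}(j_{i-1}),C_i(j_i))$.
\end{enumerate}
When $\Omega_i$ is finite, the $i$-th layer consists of copies of finitely many neuron types.

Let $\sL_{n,\epsilon}(t)$ be the population loss of this network after $\lfloor t/\epsilon\rfloor$ steps. Under the regularity conditions of Assumption \ref{as:basic}, the approximation result of \cite[Section 4]{NP23} implies that, for all $t\ge0$ and $\delta>0$,
\[
\lim_{n\to\infty}\limsup_{\epsilon\to0}\ \mathbb P\big(|\sL_{n,\epsilon}(t)-\sL(W(t))|>\delta\big)=0 .
\]
Combining this with (\ref{eq:goal}) gives the following.

\begin{cor}
Assume the hypotheses of Theorem \ref{thm:main} together with $\liminf_{t\to\infty}\|W(t)\|<\infty$, or the hypotheses of Theorem \ref{thm:general} with one of (i)--(iii). Then, for every $\delta>0$ and all sufficiently large $t$,
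\[
\lim_{n\to\infty}\limsup_{\epsilon\to0}\ \mathbb P\big(\sL_{n,\epsilon}(t)>\sL_*+\delta\big)=0 .
\]
\end{cor}

\end{document}
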